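# Sharp Sublinear Rates for Primal-Dual Affine Scaling on Degenerate Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and Wright obtained superlinear convergence for a feasible primal-dual affine scaling method for convex programming, assuming strict complementarity and a bound on the Taylor remainder of the gradient. We ask how fast the method can converge without these assumptions. For convex polynomials of even degree $p\ge4$, the smallest duality gap reachable in $K$ iterations has worst-case order $K^{-2p/(p-2)}$. Under strict complementarity the order is $K^{-(2p-2)/(p-4)}$ for $p\ge6$ and $\exp(-\Theta(\sqrt K))$ for $p=4$. The lower bounds hold for all step lengths, on fixed problems in two variables, from starting points that include the tail of the central path. The upper bounds are attained by suitable step lengths from every strictly feasible point, and by a $K$-dependent backtracking rule with small tolerance from almost every one. Centering, with steps of length at most one, does not improve the power rates. We also find the optimal exponents for two classes of smooth objectives and prove a global rate for the Monteiro–Wright potential reduction algorithm.

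## 1 Introduction

Primal-dual affine scaling is well understood when the objective is quadratic. Monteiro, Adler and Resende [10] proved polynomial complexity, and Monteiro and Wright [12, 13] showed how superlinear convergence depends on strict complementarity. For nonlinear objectives, the polynomial bounds for feasible primal-dual methods rest on the scaled Lipschitz condition of Zhu [18] or on related conditions; see Potra and Ye [16] and Jansen et al. [7]. Without such a condition, Monteiro [9] proved global convergence of a potential reduction method, and Monteiro and Wright [11] gave conditions for its superlinear convergence.

The problem studied in [11], and here, is

$$\min_x\ f(x),\qquad Ax=b,\qquad x\ge0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $0\le m<n$, and $f$ is smooth and convex. A point $(x,y,s)$ is *feasible* for (1) and its Wolfe dual if

$$Ax=b,\qquad s=\nabla f(x)-A^Ty,\qquad x\ge0,\qquad s\ge0, \tag{2}$$

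and *strictly feasible* if also $x>0$ and $s>0$. Its duality gap is $\mu=x^Ts$. With $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $e=(1,\dots,1)^T$, the search direction solves

$$S\Delta x+X\Delta s=-XSe+\sigma\frac{\mu}{n}e,\qquad A\Delta x=0,\qquad \Delta s=\nabla^2f(x)\Delta x-A^T\Delta y. \tag{3}$$

To preserve the equations in (2), the step is straight in $(x,y)$ and bent in $s$:

$$x(\alpha)=x+\alpha\Delta x,\qquad y(\alpha)=y+\alpha\Delta y,\qquad s(\alpha)=\nabla f(x(\alpha))-A^Ty(\alpha). \tag{4}$$

Algorithm PDA of [11] takes $\sigma=0$ and allows any $\alpha>0$ for which the new point is strictly feasible. The centering parameter $\sigma$ is zero throughout Sections 3–5.

The superlinear convergence theory in [11] uses strict complementarity and one nonstandard hypothesis, called Assumption 5 there. It requires that

$$\|\nabla f(\bar x)-\nabla f(x)-\nabla^2f(x)(\bar x-x)\|\le C\mu^2 \tag{5}$$

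at all feasible points with $\mu\le1$, where $\bar x$ is the solution nearest to $x$. We ask: *what is the best rate that any choice of step lengths can achieve when (5) is dropped?*

One might expect a linear rate, as for Newton's method at a multiple root. In fact linear convergence can be impossible. The table gives the gap that can be guaranteed after $K$ iterations, with constants depending on the problem and the starting point.

| Objective | Gap |
|---|---|
| locally Lipschitz Hessian, convex on the feasible set | $O(K^{-1})$ |
| $C^4$ and convex on a neighborhood of the feasible set | $O(K^{-2})$ |
| convex polynomial of even degree $p\ge4$ | $O(K^{-2p/(p-2)})$ |
| the same, with strict complementarity and $p\ge6$ | $O(K^{-(2p-2)/(p-4)})$ |
| the same, with strict complementarity and $p=4$ | $O(\exp(-c\sqrt K))$ |

The first two rates are attained from every strictly feasible point by a backtracking rule that depends on $K$. With a small enough tolerance, the same rule attains the last three from almost every starting point. From the remaining points it does so after finitely many suitably chosen preliminary steps.

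Every row is sharp. The first two exponents cannot be increased. The next two rows are matched up to a constant factor, and the last up to the value of $c$. Except in the third row, the examples satisfy all the problem assumptions of [11] other than (5). In the first four rows the lower bounds persist if steps with $\sigma\in(0,1]$ and $\alpha\le1$ are also allowed.

The simplest example is the convex quartic

$$f(x)=t^4+z^4+4z^2+\tfrac12t^2z^2-\tfrac16zt^3,\qquad t=x_1,\quad z=x_2-1, \tag{6}$$

minimized over $x\ge0$. From a central point near the solution, these methods need $\Omega(\epsilon^{-1/4})$ iterations to reach accuracy $\epsilon$. Yet (6) satisfies the compatibility condition of Nesterov and Nemirovskii [15], so the primal barrier method needs only $O(\log(1/\epsilon))$ Newton steps. For the iteration (3)–(4), therefore, self-concordance cannot replace a condition of scaled Lipschitz type.

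To our knowledge, neither a global rate nor a sublinear lower bound was known for this iteration on the classes above. The slow rates are a property of the method. Convex polynomial programs can be solved approximately in polynomial time (Slot, Steurer and Wiedmer [17]), and a regularized Newton method has rate $O(K^{-3})$ when the third derivative is Lipschitz (Doikov, Mishchenko and Nesterov [4]). Hamad and Hinder [5] give bounds polynomial in $1/\epsilon$ for a different interior point method. The lower bounds of Allamigeon et al. [1] concern linear programs of growing size, whereas each of our examples is a fixed problem.

Section 2 lists the assumptions. Section 3 estimates the effect of bending on one step. Upper bounds are proved in Section 4 for smooth objectives and in Section 5 for polynomials. Section 6 contains the lower bounds.

We use the following notation. Norms are Euclidean. The feasible set of (1) is $\mathcal P$, its solution set is $\mathcal X_0$, and its optimal value is $f^*$. At a strictly feasible point,

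$$v=XSe,\qquad w=v/\mu,\qquad \omega=\min_iw_i,\qquad H=\nabla^2f(x).$$

The *weight vector* $w$ lies in $\Sigma=\{w>0\mid e^Tw=1\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the iteration index or on $K$.

## 2 Assumptions

Each result below names the assumptions it needs. The first collects Assumptions 1–3 of [11], together with the usual rank condition.

**Assumption 1** *The matrix $A$ has full row rank, and a strictly feasible point exists. The function $f$ is convex on $\mathcal P$ and has a locally Lipschitz Hessian on a neighborhood of $\mathcal P$.*

**Assumption 2** *On some open set containing $\mathcal P$, the function $f$ is $C^4$ and its Hessian is positive semidefinite.*

**Assumption 3** *The function $f$ is a polynomial, convex on $\mathbb R^n$, of degree at most $p$, where $p\ge4$ is even.*

**Assumption 4** (Strict complementarity.) *There are a feasible point $(x^*,y^*,s^*)$ with zero gap and a partition $(B,N)$ of $\{1,\dots,n\}$ such that $x_B^*>0$ and $s_N^*>0$.*

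Assumption 3 implies Assumption 2. Uniqueness of the solution is never assumed. The next lemma records some standard facts.

**Lemma 2.1** *Suppose that Assumption 1 holds.*

*(a) The set $\mathcal X_0$ is nonempty and compact. For each $M$, the vector $x$ is bounded over all feasible points with $\mu\le M$.*

*(b) Every feasible point and every $\bar x\in\mathcal X_0$ satisfy $f(x)-f^*+s^T\bar x\le\mu$.*

*(c) For each $v>0$ there is exactly one strictly feasible point with $XSe=v$. Its primal part $x[v]$ is a $C^1$ function of $v$. System (3) has a unique solution there, and for $\sigma=0$,*

$$\Delta x=-\mu\,\frac{\partial}{\partial\mu}\,x[\mu w]. \tag{7}$$

*Proof.* If $(x,y,s)$ is feasible and $x'\in\mathcal P$, convexity gives $f(x')\ge f(x)+s^T(x'-x)$. Applied at one strictly feasible point, this shows that $f$ and $f-\sum v_i\log x_i$ have compact level sets in $\mathcal P$. Applied with $x'=\bar x$, it gives (b), and (a) follows.

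The unique minimizer of $f-\sum v_i\log x_i$ on $\mathcal P$ is characterized by (2) and $XSe=v$. The Jacobian of these equations is the matrix of (3). It is nonsingular because $A$ has full row rank and $H+X^{-1}S$ is positive definite on the null space of $A$. The implicit function theorem gives the rest of (c). ∎

## 3 Technical Results

By (7), the direction is tangent to a path on which $w$ is constant. A step of positive length leaves that path. We measure the departure by

$$E(\alpha)=\max_i\left|\frac{x_i(\alpha)s_i(\alpha)}{v_i}-(1-\alpha)\right|.$$

**Definition 1** *A number $\Gamma\ge4$ is a* bending bound *at a strictly feasible point if $x(\alpha)>0$ and $E(\alpha)\le\Gamma\alpha^2$ for all $\alpha\in[0,1/\Gamma]$.*

For such $\alpha$ we have $x_i(\alpha)s_i(\alpha)\ge(1-2\alpha)v_i>0$, so the new point is strictly feasible. Any number larger than a bending bound is again a bending bound.

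We begin with the usual estimate of the scaled direction (compare [11, Lemma 3.3]).

**Lemma 3.1** *Suppose that Assumption 1 holds. At every strictly feasible point,*

$$|\Delta x_i|\le\frac{x_i}{\sqrt\omega},\qquad|\Delta s_i|\le\frac{s_i}{\sqrt\omega},\qquad0\le\Delta x^TH\Delta x\le\frac\mu2.$$

*Proof.* By (3), $\Delta x_i/x_i+\Delta s_i/s_i=-1$ and $\Delta x^T\Delta s=\Delta x^TH\Delta x\ge0$. Squaring the first identity, multiplying by $v_i$ and summing gives

$$\sum_iv_i\left[(\Delta x_i/x_i)^2+(\Delta s_i/s_i)^2\right]+2\Delta x^TH\Delta x=\mu.$$

The claims follow because $v_i\ge\omega\mu$. ∎

Let $\rho(x,h)=\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h$. Part (b) of the next lemma is essentially due to Nesterov [14]; see also the proof of [4, Lemma 4].

**Lemma 3.2** *Suppose that Assumption 1 holds, and let $\mathcal C\subseteq\mathcal P$ be compact and convex. The following hold uniformly for $x,\,x+h\in\mathcal C$.*

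*(a) $\|\rho(x,h)\|\le C\|h\|^2$.*

*(b) Under Assumption 2, $\|\rho(x,h)\|\le C\left(\|h\|\,(h^T\nabla^2f(x)h)^{1/2}+\|h\|^3\right)$.*

*Proof.* The Hessian is Lipschitz on $\mathcal C$, which gives (a).

For (b), let $h\ne0$ and $\psi(u)=h^T\nabla^2f(u)h$. There are $\epsilon,C_0>0$ such that $0\le\psi\le C_0\|h\|^2$ and $\|\nabla^2\psi\|\le C_0\|h\|^2$ within distance $\epsilon$ of $\mathcal C$. Move a distance $\tau\le\epsilon$ from $x$ against the gradient of $\psi$. Since $\psi$ stays nonnegative,

$$\|\nabla\psi(x)\|\le\psi(x)/\tau+C_0\tau\|h\|^2/2 .$$

Take $\tau=\epsilon(\psi(x)/C_0)^{1/2}/\|h\|$, or let $\tau\downarrow0$ if $\psi(x)=0$. This gives $\|\nabla\psi(x)\|\le C\|h\|\psi(x)^{1/2}$. Finally, $\rho(x,h)=\frac12\nabla\psi(x)+O(\|h\|^3)$ by Taylor's theorem. ∎

**Lemma 3.3** *Suppose that Assumption 1 holds and fix $M$. For $C$ large enough, the following hold at all strictly feasible points with $\mu\le M$.*

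*(a) $C\omega^{-2}\mu^{-1}$ is a bending bound.*

*(b) Under Assumption 2, $CG$ is a bending bound, where*

$$G=\frac1\omega+\frac{\|\Delta x\|\,(\Delta x^TH\Delta x)^{1/2}}{\omega\mu}+\left(\frac{\|\Delta x\|^3}{\omega\mu}\right)^{1/2}. \tag{8}$$

*Moreover, $G\le C\omega^{-3/2}\mu^{-1/2}$.*

*Proof.* Let $\alpha\le\sqrt\omega/2$. By Lemma 3.1, $x/2\le x(\alpha)\le3x/2$. By Lemma 2.1(a), the points $x$ and $x(\alpha)$ therefore lie in a fixed compact convex subset of $\mathcal P$, and $\|\Delta x\|\le C\omega^{-1/2}$.

Since $s(\alpha)=s+\alpha\Delta s+\rho(x,\alpha\Delta x)$, we have

$$x_i(\alpha)s_i(\alpha)=(1-\alpha)v_i+\alpha^2\Delta x_i\Delta s_i+x_i(\alpha)\rho_i(x,\alpha\Delta x).$$

Hence

$$E(\alpha)\le\frac{\alpha^2}{\omega}+\frac{C\|\rho(x,\alpha\Delta x)\|}{\omega\mu}.$$

Lemma 3.2(a) now gives $E(\alpha)\le C\omega^{-2}\mu^{-1}\alpha^2$. Lemma 3.2(b) gives $E(\alpha)\le C(G\alpha^2+G^2\alpha^3)$, which is at most $2CG\alpha^2$ when $\alpha\le1/G$. After enlarging the constants, both proposed bounds exceed $\max(4,2/\sqrt\omega)$, so they are bending bounds. The final estimate of $G$ follows from $\|\Delta x\|\le C\omega^{-1/2}$ and $\Delta x^TH\Delta x\le\mu/2$. ∎

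## 4 Global rates for smooth objectives

We first consider Algorithm PDPR of [11]. It uses the potential function

$$\phi_q=q\log x^Ts-\sum_i\log x_is_i=\nu\log\mu-\sum_i\log w_i,\qquad\nu=q-n>0,$$

whose derivative along the affine scaling direction is $-\nu$. The first trial step is at least one third of $\max\{\alpha\mid x+\alpha\Delta x\ge0,\ s+\alpha\Delta s\ge0\}$. The trial step is divided by a fixed $\beta>1$ until the point (4) is strictly feasible and $\phi_q$ has decreased by at least $\chi\nu\alpha$, where $\chi\in(0,1)$ is fixed.

Theorem 5.1 of [11] states that $\mu_k\to0$. The next result supplies a rate.

**Theorem 4.1** *Suppose that Assumption 1 holds. For every $q>n$ and every strictly feasible starting point, Algorithm PDPR satisfies $\sum_k\mu_k^{1+2\nu}<\infty$. If Assumption 2 also holds, then $\sum_k\mu_k^{(1+3\nu)/2}<\infty$. Consequently, $\min_{k\le K}\mu_k$ is $O(K^{-1/(1+2\nu)})$ in the first case and $O(K^{-2/(1+3\nu)})$ in the second.*

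*Proof.* We have $\phi_q\ge\nu\log\mu-\log\omega$. Since $\phi_q$ decreases, the gaps are bounded. By Lemma 3.3, $\Gamma=C\omega^{-a}\mu^{-a'}$ is a bending bound at every iterate, with $(a,a')=(2,1)$ in the first case and $(3/2,1/2)$ in the second.

For $\alpha\le1/\Gamma$, the change in $\phi_q$ is at most

$$q\log(1-\alpha+\Gamma\alpha^2)-n\log(1-\alpha-\Gamma\alpha^2)\le-\nu\alpha+3q\Gamma\alpha^2 .$$

Here we used $-\log(1-u)\le u+u^2$ for $0\le u\le1/2$, together with $\Gamma\ge4$. Thus every $\alpha\le(1-\chi)\nu/(3q\Gamma)$ is acceptable. By Lemma 3.1, the first trial step is at least $\sqrt\omega/3$. It follows that $\alpha_k\ge c\,\omega_k^a\mu_k^{a'}$.

Let $\Psi_k=\exp(a\phi_q(x^k,s^k))$, so that $\Psi_k\ge\mu_k^{a\nu}\omega_k^{-a}$. Since $\omega_k^a\mu_k^{a'}$ is bounded,

$$\Psi_k-\Psi_{k+1}\ge\Psi_k\left(1-\exp(-a\chi\nu\alpha_k)\right)\ge c\,\Psi_k\,\omega_k^a\mu_k^{a'}\ge c\,\mu_k^{a'+a\nu}.$$

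Summing over $k$ completes the proof. ∎

The dependence on $\nu$ disappears if a fixed allowance for the change in $w$ is spread evenly over the iterations. Tying the step length to the length of the run goes back to [10]. The following version needs no problem constants.

**Algorithm BPDA**

**initially:** choose an integer $K\ge1$, a tolerance $\theta\in(0,1/2]$ and a strictly feasible point $(x^0,y^0,s^0)$;

**for** $k=0,1,\dots,K-1$

> Solve (3) at $(x^k,y^k,s^k)$ with $\sigma=0$;
>
> Let $\alpha_k$ be the largest of $\frac12,\frac14,\frac18,\dots$ with $x(\alpha)>0$ and $E(\alpha)\le\theta/(2K)$;
>
> Take the step (4) with $\alpha=\alpha_k$;

**end for**

At every step,

$$1-\frac\theta K\le\frac{v_i^{k+1}}{(1-\alpha_k)v_i^k}\le1+\frac\theta K .$$

The iterates are therefore strictly feasible, and BPDA is an instance of Algorithm PDA. Put $\pi_k=\mu_0\prod_{j<k}(1-\alpha_j)$. Multiplying the inequalities above gives

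$$\frac{\pi_k}2\le\mu_k\le2\pi_k,\qquad\left|\log\frac{w_i^k}{w_i^0}\right|\le3\theta,\qquad0\le k\le K. \tag{9}$$

**Lemma 4.2** *Suppose that Assumption 1 holds, that $\kappa\in[0,1]$, and that $\Gamma_0\mu_k^{-\kappa}$ is a bending bound at each iterate of Algorithm BPDA. Then*

$$\mu_K\le\begin{cases}C(\theta K)^{-1/\kappa},&\kappa>0,\\ C\exp(-c\sqrt{\theta K}),&\kappa=0,\end{cases} \tag{10}$$

*where $c$ and $C$ depend only on $\Gamma_0$, $\kappa$ and $\mu_0$.*

*Proof.* Write $\Gamma_k'=\Gamma_0\mu_k^{-\kappa}$. The backtracking rule gives

$$\alpha_k\ge\tfrac12\min\left\{1/\Gamma_k',\ \sqrt{\theta/(2K\Gamma_k')}\right\}. \tag{11}$$

If $\kappa=0$, then $\alpha_k\ge c\sqrt{\theta/K}$, and (10) follows from (9).

Let $\kappa>0$. If the first term attains the minimum in (11) for some $k$, then $\mu_k^\kappa\le\Gamma_0\theta/(2K)$. Since $\mu_K\le4\mu_k$ by (9), we obtain (10). Otherwise $\alpha_k\ge c\sqrt{\theta/K}\,\pi_k^{\kappa/2}$ for all $k$, and

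$$\pi_{k+1}^{-\kappa/2}\ge\pi_k^{-\kappa/2}(1+\kappa\alpha_k/2)\ge\pi_k^{-\kappa/2}+c\sqrt{\theta/K}.$$

Hence $\pi_K^{-\kappa/2}\ge c\sqrt{\theta K}$, which again gives (10). ∎

**Theorem 4.3** *Suppose that Assumption 1 holds. For every strictly feasible starting point and every fixed $\theta\in(0,1/2]$, Algorithm BPDA gives $\mu_K=O(K^{-1})$. If Assumption 2 also holds, then $\mu_K=O(K^{-2})$.*

*Proof.* By (9), $\mu_k\le2\mu_0$ and $\omega_k\ge\omega_0\exp(-3/2)$. Lemma 3.3 lets us apply Lemma 4.2 with $\kappa=1$ and $\kappa=1/2$, respectively. ∎

## 5 Global rates for convex polynomials

For polynomials, the direction $\Delta x$ shrinks with the gap, and (8) gives a smaller bending bound. In this section,

$$(\zeta,\kappa)=\left(\frac1p,\ \frac{p-2}{2p}\right)\ \text{in general},\qquad(\zeta,\kappa)=\left(\frac1{p-1},\ \frac{p-4}{2p-2}\right)\ \text{under Assumption 4}. \tag{12}$$

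Hölderian error bounds for convex polynomials are known; see, for example, Li [8]. We prove the version we need, since the exponents matter. The proof uses Hoffman's theorem [6]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints.

**Lemma 5.1** *Suppose that Assumptions 1 and 3 hold and fix $M$. At all strictly feasible points with $\mu\le M$,*

$$\operatorname{dist}(x,\mathcal X_0)\le C\mu^\zeta. \tag{13}$$

*Under Assumption 4 we also have*

$$\Delta x^TH\Delta x\le C\omega^{-1/2}\mu\,\|\Delta x\|. \tag{14}$$

*Proof.* Let $(x^*,y^*,s^*)$ be a feasible point with zero gap, chosen strictly complementary if Assumption 4 holds. The polynomial

$$D(h)=f(x^*+h)-f^*-\nabla f(x^*)^Th$$

is convex and nonnegative. Its zero set $L$ is convex and contains $0$. A polynomial that vanishes on a segment vanishes on the whole line, so $L$ is a subspace. For $l\in L$ and $0<\epsilon<1$, convexity gives $D(h+l)\le(1-\epsilon)D(h/(1-\epsilon))$. Letting $\epsilon\downarrow0$, and repeating the argument with $-l$, we find that $D(h+l)=D(h)$.

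Fix $T>0$. For a unit vector $u\perp L$, the polynomial $t\mapsto D(tu)$ is nonnegative and nondecreasing on $t\ge0$. Equivalence of norms on polynomials of degree at most $p$ gives

$$D(Tu)\le C(T/t)^p\max_{0\le t'\le t}D(t'u)=C(T/t)^pD(tu),\qquad0<t\le T.$$

By compactness, $D(Tu)$ is bounded away from zero. Hence $D(h)\ge c\operatorname{dist}(h,L)^p$ on bounded sets.

For $x\in\mathcal P$ we have $f(x)-f^*=D(x-x^*)+x^Ts^*$. Therefore

$$\mathcal X_0=\{x\ge0\mid Ax=b,\ x-x^*\in L,\ x^Ts^*=0\}, \tag{15}$$

and Lemma 2.1(b) becomes

$$D(x-x^*)+x^Ts^*+s^Tx^*\le\mu. \tag{16}$$

Let $\bar x$ be the projection of $x$ onto $\mathcal X_0$. Hoffman's theorem and (16) give

$$\|x-\bar x\|\le C\left(D(x-x^*)^{1/p}+\mu\right). \tag{17}$$

Together with (16), this proves (13) with $\zeta=1/p$.

Now let Assumption 4 hold. By (16), $x_N$ and $s_B$ are $O(\mu)$. We claim that if $Ah=0$ and $u-u'$ lies in the range of $A^T$, then

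$$|h^Tu|\le C\left(\|h\|\,\|u_B'\|+\|h_N\|\,\|u\|\right). \tag{18}$$

Indeed, the system $(A^T\tilde y)_B=u_B-u_B'$ is consistent and has a fixed matrix. It thus has a solution with $\|\tilde y\|\le C(\|u\|+\|u_B'\|)$. Then $h^Tu=h_B^Tu_B'+h_N^T(u-A^T\tilde y)_N$, which gives (18).

Since $\bar x-x^*\in L$, we have $\nabla f(\bar x)=\nabla f(x^*)$. Apply (18) with $h=x-\bar x$, $u=\nabla f(x)-\nabla f(\bar x)$ and $u'=s-s^*$. Here $h_N=x_N$, $u_B'=s_B$ and $\|u\|\le C\|h\|$. By convexity,

$$D(x-x^*)=D(h)\le h^T\nabla D(h)=h^Tu\le C\mu\|x-\bar x\|.$$

Substitution in (17) gives (13) with $\zeta=1/(p-1)$.

Finally, apply (18) with $h=\Delta x$, $u=H\Delta x$ and $u'=\Delta s$. By Lemma 3.1, $\Delta x_N$ and $\Delta s_B$ are $O(\mu/\sqrt\omega)$, and (14) follows. ∎

We need three standard facts about semialgebraic functions (see [2]).

- A finite-valued supremum of a semialgebraic family is semialgebraic.
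- A semialgebraic function on $(0,1]$ is given near $0$ by a convergent Puiseux series.
- A semialgebraic function on $\Sigma$ is continuous outside a closed subset of lower dimension.

Write $\Delta x[v]$ for the direction at $x[v]$, and define

$$\Lambda(w)=\sup_{0<\mu\le1}\mu^{-\zeta}\,\|\Delta x[\mu w]\|.$$

**Lemma 5.2** *Suppose that Assumptions 1 and 3 hold. Then $\Lambda(w)<\infty$ for every $w\in\Sigma$.*

*Proof.* Constants in this proof may depend on $w$. Let $J$ be the set of indices that are positive at some point of $\mathcal X_0$, and let $V$ be the span of $\mathcal X_0-\mathcal X_0$. Each $l\in V$ vanishes outside $J$ and satisfies $Al=0$, $l\in L$ and $\nabla f(x^*)^Tl=0$. Hence $f$ is invariant under translation by $V$, and $l^Ts=0$ at every feasible point. At $x=x[\mu w]$ this reads

$$\sum_{i\in J}w_il_i/x_i=0,\qquad l\in V. \tag{19}$$

Let $a$ maximize $\sum_{i\in J}w_i\log x_i$ over $\mathcal X_0$. Then $a_J>0$, and by (15) a small move from $a$ along $V$ stays in $\mathcal X_0$. So (19) also holds with $a$ in place of $x$. Let $\bar x$ be the projection of $x$ onto $\mathcal X_0$. Subtracting the two identities with $l=\bar x-a$ gives

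$$\sum_{i\in J}\frac{w_i}{a_ix_i}(\bar x_i-a_i)(x_i-a_i)=0 .$$

By Pythagoras' theorem,

$$\sum_{i\in J}\frac{w_i}{a_ix_i}(x_i-a_i)^2\le\sum_{i\in J}\frac{w_i}{a_ix_i}(x_i-\bar x_i)^2 .$$

Lemma 2.1(b) gives $a_is_i\le\mu$, that is, $x_i\ge w_ia_i$. Since $x$ is bounded, the coefficients $w_i/(a_ix_i)$ lie between two positive constants. For $i\notin J$ we have $a_i=\bar x_i=0$. By (13), therefore,

$$\|x[\mu w]-a\|\le C\|x-\bar x\|\le C\mu^\zeta .$$

Each component of $x[\mu w]-a$ is semialgebraic in $\mu$, and the last bound shows that its Puiseux series has no exponent below $\zeta$. Termwise differentiation and (7) give $\|\Delta x[\mu w]\|=O(\mu^\zeta)$ as $\mu\downarrow0$. Away from $\mu=0$, the direction is continuous. ∎

Lemma 5.2 does not say that $\Lambda$ is locally bounded. This is the reason for the two parts of the next theorem.

**Theorem 5.3** *Suppose that Assumptions 1 and 3 hold, and let $\kappa$ be given by (12).*

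*(a) There is an open set $\Sigma_0\subseteq\Sigma$ of full measure with the following property. For each strictly feasible starting point with $w^0\in\Sigma_0$, there is $\theta_0>0$ such that Algorithm BPDA satisfies (10) for all $K\ge1$ and all $\theta\le\theta_0$.*

*(b) From every strictly feasible point, some finite sequence of steps of Algorithm PDA, independent of $K$, leads to a point for which the conclusion of (a) holds.*

*Proof.* Suppose first that $\Lambda$ is bounded on the weights of the iterates, uniformly in $K$ and in $\theta\le\theta_0$. By (9), these weights lie in a compact subset of $\Sigma$, and $\mu_k\le2\mu_0$. Thus $\|\Delta x^k\|\le C\mu_k^\zeta$; for $\mu_k>1$ this follows from continuity.

In the general case, (8) and Lemma 3.1 give

$$G\le C\left(1+\mu^{1/p-1/2}+\mu^{(3/p-1)/2}\right)\le C\mu^{-\kappa}.$$

Under Assumption 4, (8) and (14) give

$$G\le C\left(1+\mu^{(3\zeta-1)/2}\right)\le C\mu^{-\kappa}.$$

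In both cases, (10) follows from Lemmas 3.3 and 4.2. It remains to arrange that $\Lambda$ is bounded.

(a) Let $\Sigma_0$ be the open set of points near which $\Lambda$ is bounded. Since $\Lambda$ is finite and semialgebraic, $\Sigma_0$ has full measure. For small $\theta_0$, (9) keeps all weights in a neighborhood of $w^0$ on which $\Lambda$ is bounded.

(b) Let $\mathcal R$ be the set of weights of all points that Algorithm PDA can reach from the given point in finitely many steps. Its closure $\overline{\mathcal R}$ in $\Sigma$ is locally compact. The function $\Lambda$ is finite, and it is lower semicontinuous as a supremum of continuous functions. By Baire's theorem, there is an open set $U\subseteq\Sigma$ that meets $\overline{\mathcal R}$ and such that $\Lambda$ is bounded on $U\cap\overline{\mathcal R}$.

Being open, $U$ contains the weight of some reachable point. Start Algorithm BPDA there. All its iterates are reachable, and for small $\theta_0$ their weights stay in $U$ by (9). So they stay in $U\cap\mathcal R$, where $\Lambda$ is bounded. ∎

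## 6 Lower bounds

The examples are built so that the central path runs close to a curved part of the boundary of the dual feasible set. A straight step in $(x,y)$ then uses up part of the distance to that boundary.

Call a step (3)–(4) *admissible* if it ends at a strictly feasible point and either

- $\sigma=0$ and $\alpha>0$, or
- $0<\sigma\le1$ and $0<\alpha\le1$.

No neighborhood or descent condition is imposed, and $\sigma$ may change at every iteration.

For even $p\ge4$, define

$$g(t,z)=t^p+z^4+4z^2+\tfrac12t^2z^2-\frac{z\,t^r}{r(r-1)},\qquad r=\frac p2+1 .$$

We use three problems in two variables:

$$\begin{aligned}
&(\mathrm I_p)&&\min\ g(x_1,\,x_2-1),&&x\ge0,\\
&(\mathrm{II}_p)&&\min\ g(x_1-1,\,x_2-1),&&x\ge0,\\
&(\mathrm{III}_p)&&\min\ (x_1-1)^p-(x_2-1)(x_1-1)^2,&&x_2=1,\quad x\ge0 .
\end{aligned}$$

To each we attach affine coordinates $(t,z)$, integers $\ell\ge r\ge2$, and the number $\kappa=(\ell-r)/\ell$.

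| Problem | $t$ | $z$ | $\ell$ | $r$ | $\kappa$ |
|---|---|---|---|---|---|
| $\mathrm I_p$ | $x_1$ | $x_2-1$ | $p$ | $p/2+1$ | $(p-2)/(2p)$ |
| $\mathrm{II}_p$ | $x_1-1$ | $x_2-1$ | $p-1$ | $p/2+1$ | $(p-4)/(2p-2)$ |
| $\mathrm{III}_p$ | $x_1-1$ | $-y$ | $p-1$ | $2$ | $(p-3)/(p-1)$ |

Define the *order* of the monomial $t^iz^j$ to be $i+rj$.

**Lemma 6.1** *All three problems satisfy Assumption 1 and have the unique solution $t=z=0$. Problems $\mathrm I_p$ and $\mathrm{II}_p$ satisfy Assumption 3, and $\mathrm{II}_p$ and $\mathrm{III}_p$ satisfy Assumption 4. In each problem:*

*(a) as polynomials in $(t,z)$, with constants $a_1,a_2>0$,*

$$v_1=pt^\ell+(\text{terms of order}>\ell),\qquad v_2=a_1z-a_2t^r+(\text{terms of order}>r);$$

*(b) strictly feasible points have $t>0$ and $z>0$, and those with $t\le1$ and $v_2\le v_1$ have $z\le Ct^r$.*

*Proof.* Consider first $\mathrm I_p$ and $\mathrm{II}_p$. Put $\tau=t^{r-2}$, so that $\tau^2=t^{p-2}$ and $t^2\le1+\tau^2$. Then

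$$g_{tt}=p(p-1)\tau^2+z^2-z\tau\ge11\tau^2+\tfrac34z^2,\qquad g_{zz}=8+t^2+12z^2,$$

$$g_{tz}^2=t^2\left(2z-\frac{\tau}{r-1}\right)^2\le t^2\left(5z^2+\tfrac54\tau^2\right).$$

Since $g_{tt}g_{zz}\ge11t^2\tau^2+(6+132\tau^2)z^2$, we obtain

$$g_{tz}^2\le\tfrac56\,g_{tt}\,g_{zz}. \tag{20}$$

Thus $g$ is convex on $\mathbb R^2$. Its degree is $p$. The slacks are

$$s_1=t\left(p\tau^2+z^2-\frac{z\tau}{r-1}\right),\qquad s_2=z(8+t^2+4z^2)-\frac{t^r}{r(r-1)}. \tag{21}$$

Multiplying by $x_1$ and $x_2$ gives (a), because $2r=p+2$.

The parenthesis in $s_1$ is a positive definite form in $(\tau,z)$. Hence $s=0$ only at $t=z=0$, and $s>0$ forces first $t>0$ and then $z>0$. Any $t>0$ with $z$ large gives a strictly feasible point. If $t\le1$ and $v_2\le v_1$, then

$$8z+4z^3-t^r\le s_2\le v_2\le v_1\le2(pt^{p-1}+z^2)\le2pt^r+z+z^3,$$

so $z\le Ct^r$.

In $\mathrm{III}_p$, the objective equals $t^p$ on the feasible set. We have $v_1=p(1+t)t^{p-1}$ and $v_2=z-t^2$, from which the claims follow directly. Finally, $\mathrm{II}_p$ and $\mathrm{III}_p$ have $x^*=(1,1)>0$, so Assumption 4 holds. ∎

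For small $\bar t>0$, let $\mathcal T$ be the set of strictly feasible points with $t\le\bar t$ and $v_2\le v_1$. By Lemma 6.1 and the form of the objectives,

$$v_1=pt^\ell(1+O(t)),\qquad f(x)-f^*=t^p(1+O(t))\qquad\text{on }\mathcal T. \tag{22}$$

The next lemma shows that admissible steps cannot leave $\mathcal T$. It also shows how reducing $t$ affects the ratio $R=v_2/v_1\in(0,1]$.

**Lemma 6.2** *If $\bar t$ is small enough, every admissible step from a point of $\mathcal T$ ends in $\mathcal T$. The new values satisfy $t^+=(1-\lambda)t$ with $0\le\lambda\le1/2$, and*

$$R^+\le R-c\,\lambda^2t^{r-\ell}+C\lambda. \tag{23}$$

*If $\sigma=0$, the term $C\lambda$ can be omitted.*

*Proof.* Let $d=\alpha(\sigma\mu e/2-v)$. We have $d_1+d_2=\alpha(\sigma-1)\mu\le0$ and $d_2-d_1=\alpha(v_1-v_2)\ge0$. Hence

$$d_1\le0,\qquad|d_2|\le|d_1|. \tag{24}$$

The step is straight in $(t,z)$; write it as $(-\lambda t,\ \xi t^r)$. By (3), the differential of $v$ along this step is $d$. Since $z=O(t^r)$, the differential of a monomial of order $j$ is $O(t^j)(|\lambda|+|\xi|)$. Lemma 6.1(a) gives

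$$d_1=t^\ell\left[-p\ell\lambda+O(t)(|\lambda|+|\xi|)\right],\qquad d_2=t^r\left[a_1\xi+a_2r\lambda+O(t)(|\lambda|+|\xi|)\right].$$

Because $\ell\ge r$, (24) implies $|\xi|\le C|\lambda|$ when $\bar t$ is small. With (22), we get

$$d_1=-\ell\lambda v_1(1+O(t)). \tag{25}$$

Thus $\lambda\ge0$. Also $\lambda<1$, since $t^+>0$ by Lemma 6.1(b).

For a monomial of order $j$, the error in the linear approximation is now $O(\lambda^2t^j)$. For the monomial $t^j$ with $j\ge2$, this error is exactly $t^j[(1-\lambda)^j-1+j\lambda]$, which is at least $\lambda^2t^j$. For $z$ it is zero. Hence, for small $\bar t$,

$$v_1^+\ge v_1+d_1,\qquad v_2^+\le v_2+d_2-\tfrac12a_2\lambda^2t^r. \tag{26}$$

If $\sigma=0$, (26) gives $0<v_2^+\le(1-\alpha)v_2$. So $\alpha\le1$ for every admissible step. It follows that

$$v_1^+-v_2^+\ge(1-\alpha)(v_1-v_2)\ge0,$$

and the new point lies in $\mathcal T$. It also follows that $|d_1|\le v_1$. Since $\ell\ge3$, (25) gives $\lambda\le1/2$ for small $\bar t$.

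Finally, (26) gives

$$v_2^+-Rv_1^+\le d_2-Rd_1-\tfrac12a_2\lambda^2t^r .$$

The quantity $d_2-Rd_1$ vanishes if $\sigma=0$, and it is always at most $2|d_1|\le C\lambda t^\ell$. By (22) and $t/2\le t^+\le t$, the number $v_1^+$ lies between two positive constant multiples of $t^\ell$. Dividing by $v_1^+$ gives (23). ∎

**Theorem 6.3** *Consider one of the problems $\mathrm I_p$, $\mathrm{II}_p$, $\mathrm{III}_p$. Fix a strictly feasible starting point with $x_2s_2\le x_1s_1$ and sufficiently small gap. There are $c,C>0$ such that the following hold for all $K\ge1$.*

*(a) If $\kappa>0$, then after any $K$ admissible steps,*

$$\mu_K\ge cK^{-1/\kappa},\qquad f(x^K)-f^*\ge cK^{-p/(\ell-r)} .$$

*(b) If $\kappa=0$, that is, for problem $\mathrm{II}_4$, then $\mu_K\ge c\exp(-C\sqrt K)$ after any $K$ steps of Algorithm PDA.*

*Proof.* By Lemma 2.1 and uniqueness of the solution, a small gap forces $t_0\le\bar t$. So Lemma 6.2 applies to every step. Note that $\lambda_k\le\log(t_k/t_{k+1})\le2\lambda_k$.

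(a) By (22), it suffices to show that $t_K^{\ell-r}\ge c/K$. This is clear if $t_K>t_0/4$. Otherwise, let $j$ be the first index with $t_j\le4t_K$. Then $t_j\ge2t_K$, because no step more than halves $t$. Hence

$$\tfrac12\log2\le\sum_{k=j}^{K-1}\lambda_k\le\log4 .$$

Sum (23) over these indices. Since $0<R\le1$ and $t_k\le4t_K$, we obtain

$$\sum_{k=j}^{K-1}\lambda_k^2\le C\,t_K^{\ell-r}.$$

By the Cauchy–Schwarz inequality, the left side is at least $(\log2)^2/(4K)$.

(b) Here $\ell=r$ and $\sigma=0$, so (23) gives $\sum_k\lambda_k^2\le C$. Therefore

$$\log(t_0/t_K)\le2\sum_{k<K}\lambda_k\le C\sqrt K,$$

and (22) completes the proof. ∎

The starting points in Theorem 6.3 include the tail of the central path and a nonempty open set. Problems $\mathrm I_p$ and $\mathrm{II}_p$ match the bounds of Theorem 5.3.

As $p\to\infty$, the exponent $1/\kappa$ decreases to $1$ for $\mathrm{III}_p$ and to $2$ for $\mathrm{II}_p$. So neither exponent in Theorem 4.3 can be increased, even under strict complementarity. The exponents in Theorem 4.1 approach these optimal values as $q\downarrow n$. This establishes the table in Section 1.

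We close with two further properties of problem $\mathrm I_4$, which is the quartic (6).

**Proposition 6.4** *For the function (6), there is a constant $C$ such that*

$$\left|\nabla^3f(x)[h,h,h]\right|\le C\,h^T\nabla^2f(x)h\ \|X^{-1}h\|\qquad\text{for all }x>0,\ h\in\mathbb R^2. \tag{27}$$

*Proof.* Let $u=(t^2+z^2)^{1/2}$. By (20) and the formulas preceding it,

$$h^T\nabla^2f(x)h\ge c\left(u^2h_1^2+(1+u^2)h_2^2\right).$$

The third derivatives of $f$ are linear forms in $(t,z)$, so the left side of (27) is at most $Cu(|h_1|^3+|h_2|^3)$. Since $x_1\le u$ and $x_2\le1+u$,

$$u|h_1|^3\le u^2h_1^2\,\frac{|h_1|}{x_1},\qquad u|h_2|^3\le2(1+u^2)h_2^2\,\frac{|h_2|}{x_2}.$$

This proves (27). ∎

Inequality (27) makes $f/\mu-\sum\log x_i$ self-concordant with a constant independent of $\mu>0$. The primal barrier method, started on the central path, therefore reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ Newton steps [3, 15]. By Theorem 6.3, admissible primal-dual steps from a central point near the solution need $\Omega(\epsilon^{-1/4})$ iterations.

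The second property concerns arbitrary search directions. Recall from [11] the neighborhood

$$\mathcal N(\delta,\eta)=\{(x,y,s)\text{ feasible}\mid\mu\le1,\ v_i\ge\eta\mu^{1+\delta}\text{ for all }i\},$$

which is used there with $\delta<1/4$. The case $\delta=0$ is the usual wide neighborhood. As in [1], we count the segments of a polygonal path inside it.

**Proposition 6.5** *Consider problem $\mathrm I_4$. Let $0\le\delta<1/3$, $\eta>0$ and $\gamma=(1-3\delta)/(1+\delta)$. Suppose that every point of each segment $[x^k,x^{k+1}]$, with $s=\nabla f(x)$, is strictly feasible and lies in $\mathcal N(\delta,\eta)$. Then $\mu_K\ge cK^{-8/\gamma}$ for all $K\ge1$, where $c$ depends only on $\delta$, $\eta$ and $x^0$.*

*Proof.* On these segments, $t$ and $z$ are positive and bounded. By (21),

$$3t^4\le v_1\le4t^4+t^2z^2,\qquad8z-t^3/6\le s_2\le\mu\le(v_1/\eta)^{1/(1+\delta)}.$$

Since $1/(1+\delta)>3/4$, this gives $z\le C(t^3+t^{3/2}z)$. Hence $z\le Ct^3$ for small $t$, and the same holds for the remaining $t$ by boundedness. Thus $v_1=O(t^4)$ and $s_2=O(t^{3+\gamma})$. By (21) again,

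$$|8z-t^3/6|\le Ct^{3+\gamma}. \tag{28}$$

Consider a subsegment on which the first coordinate falls from $t$ to $(1-\lambda)t$. Take the second difference of $8z-t^3/6$ at its endpoints and midpoint. The term $8z$ cancels, and (28) gives $\lambda^2\le Ct^\gamma$.

If $t_k>2t_{k+1}$, apply this to the subsegment from $2t_{k+1}$ to $t_{k+1}$; it gives $t_{k+1}\ge c$. If $t_{k+1}<t_k\le2t_{k+1}$, apply it to the whole segment. In both cases, and trivially if $t_{k+1}\ge t_k$,

$$t_{k+1}^{-\gamma/2}\le t_k^{-\gamma/2}+C .$$

So $t_K\ge cK^{-2/\gamma}$, and $\mu_K\ge3t_K^4$ gives the result. ∎

## 7 Conclusions and discussion

Condition (5) does more than raise a linear rate to a superlinear one. Without it, Algorithm PDA may have no linearly convergent choice of step lengths, even for a convex quartic with a unique, strictly complementary solution. From degree six on, or from degree four on without strict complementarity, the number of iterations can grow exponentially in the number of correct digits. The worst-case exponent is determined by the degree and by strict complementarity.

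Three points are not settled here. The preliminary steps in Theorem 5.3(b) come from an existence argument, and we do not know whether Algorithm BPDA needs them. For a fixed $q>n$, we do not know whether the exponents of Theorem 4.1 are exact. Finally, the lower bounds use the equation $s=\nabla f(x)-A^Ty$ at every iterate, so they do not apply to infeasible methods that let this equation carry a residual.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 140–178.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] D. den Hertog, F. Jarre, C. Roos, and T. Terlaky, *A sufficient condition for self-concordance, with application to some classes of structured convex programming problems*, Mathematical Programming, 69 (1995), pp. 75–88.

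[4] N. Doikov, K. Mishchenko, and Yu. Nesterov, *Super-universal regularized Newton method*, arXiv:2208.05888, 2022.

[5] F. Hamad and O. Hinder, *An adaptive interior-point method with backtracking line search for convex constrained optimization*, arXiv:2607.12318, 2026.

[6] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards, 49 (1952), pp. 263–265.

[7] B. Jansen, C. Roos, T. Terlaky, and A. Yoshise, *Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems*, Mathematical Programming, 78 (1997), pp. 315–345.

[8] G. Li, *Global error bounds for piecewise convex polynomials*, Mathematical Programming, 137 (2013), pp. 37–64.

[9] R. D. C. Monteiro, *A globally convergent primal-dual interior point algorithm for convex programming*, Mathematical Programming, 64 (1994), pp. 123–147.

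[10] R. D. C. Monteiro, I. Adler, and M. G. C. Resende, *A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension*, Mathematics of Operations Research, 15 (1990), pp. 191–214.

[11] R. D. C. Monteiro and S. J. Wright, *A globally and superlinearly convergent potential reduction interior point method for convex programming*, technical report, July 1992.

[12] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Computational Optimization and Applications, 3 (1994), pp. 131–155.

[13] R. D. C. Monteiro and S. J. Wright, *Superlinear primal-dual affine scaling algorithms for LCP*, Mathematical Programming, 69 (1995), pp. 311–333.

[14] Yu. Nesterov, *Implementable tensor methods in unconstrained convex optimization*, Mathematical Programming, 186 (2021), pp. 157–183.

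[15] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[16] F. A. Potra and Y. Ye, *Interior-point methods for nonlinear complementarity problems*, Journal of Optimization Theory and Applications, 88 (1996), pp. 617–642.

[17] L. Slot, D. Steurer, and M. Wiedmer, *Hesse's redemption: Efficient convex polynomial programming*, arXiv:2511.03440, 2025.

[18] J. Zhu, *A path following algorithm for a class of convex programming problems*, Zeitschrift für Operations Research, 36 (1992), pp. 359–377.
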